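\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\ab}{{\mathbf a}}
\newcommand{\cb}{{\mathbf c}}
\newcommand{\db}{{\mathbf d}}
\newcommand{\eb}{{\mathbf e}}
\newcommand{\ub}{{\mathbf u}}
\newcommand{\vb}{{\mathbf v}}
\newcommand{\wb}{{\mathbf w}}
\newcommand{\xb}{{\mathbf x}}
\newcommand{\yb}{{\mathbf y}}
\newcommand{\zb}{{\mathbf z}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Completing the Support from Sublinearly Many Indices in Subspace-based Joint Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiple measurement vector problem with $n$ atoms, sparsity $k$ and rank $r<k$, the generalized MUSIC criterion and backward support filtering identify the support however poor the restricted isometry constants are. Their price is an initial estimate with at least $k-r$ correct indices. We ask how many correct indices are needed when they form a random sample of the support, and show that the answer is sublinear in $k$. Let $\kappa^2$ bound the ratio of the upper and lower restricted isometry bounds of order $k+1$, let the signal be generic with $r/k\to\alpha$, and put $\omega=\kappa\sqrt{(1-\alpha)/\alpha}$. For every $\omega\ge1$, a polynomial-time algorithm recovers the support from $O(k^{1-1/\lfloor\omega\rfloor}\log n)$ sampled indices, and it tolerates a subspace error that does not shrink with $k$. With no indices given, this yields a subexponential-time algorithm. We also prove an information-theoretic converse, under the deterministic hypotheses of our analysis, for all tests that score an atom from the measurements and the sampled atoms. The two exponents coincide whenever the fractional part of $\omega$ is at least $(1-\alpha)/(2\alpha)$.
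\end{abstract}

\section{Introduction}

We consider the multiple measurement vector (MMV) problem of finding the $k$ nonzero rows of a rank-$r$ matrix $X$ from $B=AX$. When $r=k$, the MUSIC criterion \cite{Schmidt,FengBresler} solves it: an atom, that is, a column of $A$, belongs to the support exactly when it lies in the range of $B$. When $r<k$, compressive MUSIC \cite{CSMUSIC} and subspace-augmented MUSIC \cite{SAMUSIC} restore this criterion by appending $k-r$ correct atoms to $B$.

Kim, Lee and Ye \cite{KLY} (see also \cite{KLYopt}) showed that the appended list may contain false atoms, and that these can be filtered out once the list contains $k-r+1$ correct ones. Their generalized subspace criterion also shows that a rank test cannot do with less. For the lists it covers, the augmented matrix has full column rank whenever at most $k-r$ of its atoms are correct.

These criteria need only a lower restricted isometry property (RIP) constant below one, whereas the methods that supply the initial list need much more. Signal space matching pursuit is guaranteed when $\delta_{k+1}<\sqrt r/(\sqrt{k+r/4}+\sqrt{r/4})$ \cite{SSMP}, a bound that never exceeds $0.62$. Columnwise $l_1$ minimization is guaranteed when $\delta_{2k}<1/\sqrt2$ \cite{CaiZhang}. Guarantees for partially known supports \cite{VaswaniLu} improve as the unknown part shrinks, so $o(k)$ known indices gain little there. To our knowledge, all earlier guarantees that allow arbitrary RIP constants at a fixed ratio $r/k<1$ need a constant fraction of the support in advance.

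The goal of this paper is to find out how many correct indices a MUSIC-type criterion needs when they are drawn at random from the support. A sample of size $o(k)$ spans a vanishing part of the missing subspace. Nevertheless, it determines whether an atom is close to that subspace. We replace the projection in the MUSIC criterion by a polynomial of degree $b$, where $b$ is an explicit function of the conditioning, and evaluate the polynomial from $O(k^{1-1/b}\log n)$ samples (Theorem~\ref{thm:upper}). The main difficulty is that the tested atom can be strongly coupled to a few support atoms that the sample misses. We filter out such atoms during the computation, and an energy identity shows that this costs nothing in the degree. We then show that the exponent $1-1/b$ is optimal for all tests that examine one atom at a time, apart from a window after each jump of $b$ (Theorem~\ref{thm:lower}). Thus, as the conditioning worsens, the required number of indices climbs the staircase $1,k^{1/2},k^{2/3},k^{3/4},\dots$, up to a logarithmic factor.

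\section{Polynomial Subspace Criterion}

\subsection{Notations and Mathematical Preliminaries}

The sensing matrix $A\in\RR^{m\times n}$ has atoms $\ab_j$. The signal $X\in\RR^{n\times r}$ has row support $S$ with $|S|=k$, and $B=AX$ has rank $r$. We write $A_I$ and $X^I$ for the columns and rows indexed by $I$, $R(\cdot)$ for the range, $P_V$ for the orthogonal projector onto $V$, and $\|\cdot\|$ for the Euclidean or spectral norm. The RIP constants are the smallest nonnegative numbers such that
$$(1-\delta_s^L)\|\xb\|^2\le\|A\xb\|^2\le(1+\delta_s^R)\|\xb\|^2$$
for all $s$-sparse $\xb$, and $\delta_s=\max(\delta_s^L,\delta_s^R)$. Noise enters through an arbitrary estimate $\tilde B$ of the signal subspace, whose error is
$$\Delta=\|P_{R(\tilde B)}-P_{R(B)}\| .$$

The side information is a sequence of indices, called \emph{seeds}. They are drawn independently and uniformly from a \emph{pool} $T\subset\{1,\dots,n\}$ after $A$, $X$ and $\tilde B$ are fixed. The algorithm knows $q=|T|$ but not $T$. The main case is $T=S$, and a larger pool models an initial estimate with false indices.

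\begin{definition}\label{def:reg}
Let $1\le h\le q$, $\rho>0$ and $\kappa\ge1$. The triple $(A,X,T)$ is \emph{$(h,\rho,\kappa)$-regular}, at scale $\Lambda>0$, if the following hold.
\begin{enumerate}
\item[(a)] $\|A_T\|\le\Lambda$, and $\|\ab_j\|\le\Lambda$ for all $j$.
\item[(b)] For $j\notin S$, the distance from $\ab_j$ to $R([A_{T\setminus\{j\}}~B])$ is at least $\Lambda/\kappa$.
\item[(c)] For $j\in S$ and every $J\subset T\setminus\{j\}$ with $|J|\le h$, some $\xb\in R(X)$ supported in $\{j\}\cup(T\setminus J)$ has $x_j=1$ and $\sum_{i\ne j}x_i^2\le\rho^2$.
\end{enumerate}
Throughout, $\omega=\kappa\rho$ and $b=\lfloor\omega\rfloor$.
\end{definition}

If $T\supset S$ and $\delta^L_{q+1}<1$, then (a) and (b) hold with
\begin{equation}\label{eq:rip}
\Lambda^2=1+\delta^R_{q+1},\qquad \kappa^2=\frac{1+\delta^R_{q+1}}{1-\delta^L_{q+1}} .
\end{equation}
Only the submatrices $A_{T\cup\{j\}}$ matter here, as in the weak-1 RIP of \cite{SAMUSIC}. Condition (c) is a quantitative form of the general position hypothesis of \cite{KLY}, which for $T\supset S$ and $h=r-1$ provides the vector $\xb$ without a bound on its norm.

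We call $X$ \emph{generic} if $R(X^S)$ is a uniformly distributed $r$-dimensional subspace of $\RR^k$. This covers Gaussian coefficients and the source model in the simulations of \cite{KLY}.

\begin{lemma}\label{lem:generic}
Let $\Pi$ be the orthogonal projector of $\RR^k$ onto $R(X^S)$.
\begin{enumerate}
\item[(i)] If every principal submatrix of $\Pi$ of order at most $h+1$ has all eigenvalues at least $\mu>0$, then (c) holds for every $T\supset S$ with $\rho^2=1/\mu-1$.
\item[(ii)] If $X$ is generic, $r/k\to\alpha\in(0,1)$ and $0<\mu<\alpha$, then for some $\theta>0$ the hypothesis of (i) holds with $h=\lfloor\theta k\rfloor$, with probability tending to one.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), put $I=(J\cap S)\cup\{j\}$ and $\xb=\Pi_I(\Pi_I^I)^{-1}\eb_j$. This vector lies in $R(X^S)$ and agrees with $\eb_j$ on $I$, and $\|\xb\|^2=\eb_j^T(\Pi_I^I)^{-1}\eb_j\le1/\mu$.

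For (ii), a fixed unit vector $\xb$ satisfies $\big|\frac kr\|\Pi\xb\|^2-1\big|\le\xi$ except with probability $2e^{-c(\xi)r}$ \cite{DasguptaGupta}. By \cite[Theorem 5.2]{BDDW}, with probability tending to one the same inequality then holds for all $s$-sparse unit vectors, provided that $s\log(ek/s)\le c'(\xi)r$. Take $\xi<1-\mu/\alpha$ and then $\theta$ small.
\end{proof}

\subsection{Polynomial Subspace Criterion}

Consider the projected atoms
$$\zb_i=\frac2\Lambda P^\perp_{R(\tilde B)}\ab_i,\qquad Z=[\zb_1~\cdots~\zb_n].$$
Fix the index $j$ to be tested, write $\zb=\zb_j$, and take any nested sets $T\setminus\{j\}=T_0\supset T_1\supset\dots\supset T_b$. Put $G_s=\sum_{i\in T_s}\zb_i\zb_i^T$. By (a), $\|\zb_i\|\le2$ for all $i$ and $0\preceq G_s\preceq4I$. Define
\begin{equation}\label{eq:rec}
\vb_0={\bf 0},\qquad \vb_1=\zb,\qquad \vb_{s+1}=2\vb_s-\vb_{s-1}+\zb-G_s\vb_s\quad(1\le s\le b).
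\end{equation}
Since $\|\vb_{s+1}\|\le2\|\vb_s\|+\|\vb_{s-1}\|+2$, induction gives
\begin{equation}\label{eq:growth}
\|\vb_s\|\le3^s .
\end{equation}
The score of the atom, and an error term caused by the shrinking of the sets, are
$$\zeta(j)=\ip{\zb}{\vb_{b+1}+\vb_b},\qquad E=\sum_{s=2}^b\ \sum_{i\in T_{s-1}\setminus T_s}\ip{\zb_i}{\vb_s}\ip{\zb_i}{\vb_{s-1}} .$$

\begin{theorem}[Polynomial subspace criterion]\label{thm:crit}
Suppose $(A,X,T)$ is $(h,\rho,\kappa)$-regular and $|T_0\setminus T_b|\le h$. Then, with a constant $C_1$ that depends only on $\rho$ and $\kappa$,
\begin{align*}
j\in S\quad&\Longrightarrow\quad\zeta(j)\le4\rho^2+|E|+C_1\Delta,\\
j\notin S\quad&\Longrightarrow\quad\zeta(j)\ge\frac{4(b+1)^2}{\kappa^2}-|E|-C_1\Delta .
\end{align*}
\end{theorem}
\begin{proof}
Put $\db_s=\vb_s-\vb_{s-1}$, so that $\db_{s+1}-\db_s=\zb-G_s\vb_s$. Taking the inner product with $\db_{s+1}+\db_s=\vb_{s+1}-\vb_{s-1}$ gives
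$$\|\db_{s+1}\|^2-\|\db_s\|^2=\ip{\zb}{\vb_{s+1}-\vb_{s-1}}-\vb_{s+1}^TG_s\vb_s+\vb_s^TG_s\vb_{s-1}.$$
Summing over $1\le s\le b$, and using $\db_1=\vb_1=\zb$ and $\vb_0={\bf 0}$, we obtain $\zeta(j)=\|\db_{b+1}\|^2+\vb_{b+1}^TG_b\vb_b+E$. With $\db=\vb_{b+1}-\vb_b$ and $\ub=\vb_{b+1}+\vb_b$, this is the energy identity
\begin{equation}\label{eq:energy}
\zeta(j)=\db^T\big(I-\tfrac14G_b\big)\db+\tfrac14\ub^TG_b\ub+E .
\end{equation}
Both quadratic forms are nonnegative. In the rest of the proof the constants in $O(\Delta)$ depend only on $\rho$ and $\kappa$, by \eqref{eq:growth}.

Let $j\in S$. Condition (c) with $J=T_0\setminus T_b$ gives a vector $\cb$ supported in $T_b$ such that $\|\cb\|\le\rho$ and $\ab_j-A\cb\in R(B)$. The last vector has norm at most $\Lambda(1+\rho)$, so $\|\zb-Z\cb\|\le2(1+\rho)\Delta$. Hence
$$\zeta(j)=\ip{\zb}{\ub}\le\rho\sqrt{\ub^TG_b\ub}+O(\Delta)\le2\rho^2+\tfrac18\ub^TG_b\ub+O(\Delta).$$
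By \eqref{eq:energy}, $\frac18\ub^TG_b\ub\le\frac12(\zeta(j)+|E|)$, and the first claim follows.

Let $j\notin S$. By (b) there is a unit vector $\wb$ orthogonal to $R([A_{T_0}~B])$ with $\ip{\wb}{\ab_j}\ge\Lambda/\kappa$. Since $\|P_{R(\tilde B)}\wb\|\le\Delta$, we have
$$\ip{\wb}{\zb}\ge\frac2\kappa-2\Delta,\qquad\|Z_{T_0}^T\wb\|\le2\Delta,\qquad\|G_s\wb\|\le4\Delta .$$
As $\db=(b+1)\zb-\sum_{s=1}^bG_s\vb_s$, it follows that
$$\big\|(I-\tfrac14G_b)\db\big\|\ge\ip{\wb}{(I-\tfrac14G_b)\db}\ge\frac{2(b+1)}\kappa-O(\Delta).$$
Finally, $0\preceq I-\frac14G_b\preceq I$, so the first term of \eqref{eq:energy} is at least $\|(I-\frac14G_b)\db\|^2$. This proves the second claim.
\end{proof}

\begin{remark}
The two leading terms are separated because $b+1>\kappa\rho$. If no index is removed, then $\zeta(j)=\zb^Tf(G_0)\zb$ with $f(x)=2(1-{\mathcal T}_{b+1}(1-x/2))/x$, where ${\mathcal T}_{b+1}$ is the Chebyshev polynomial. The forward and backward criteria of \cite{KLY} have the same form, with the indicator of $\{0\}$ in place of $f$. For $b=0$ the score is the ordinary MUSIC spectrum and no seed is needed. From now on we assume $b\ge1$.
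\end{remark}

\section{Sampled Compressive MUSIC Algorithm}

The algorithm uses the parameters
\begin{equation}\label{eq:par}
\varepsilon=\frac12\Big(\frac{(b+1)^2}{\kappa^2}-\rho^2\Big),\quad K=\Big(\frac{\varepsilon^2h}{9^{b+1}}\Big)^{1/b},\quad\eta_s=\varepsilon K^{(s-b-1)/2},\quad\ell=\Big\lceil\frac{2500\,q}K\Big\rceil .
\end{equation}
Thus $\varepsilon>0$, $\eta_1^2=9^{b+1}/h$, $\eta_{s+1}=\sqrt K\eta_s$ and $\eta_{b+1}=\varepsilon$.

\subsection{Forward Step: Sampling the Recursion}

A \emph{run} is the recursion \eqref{eq:rec} with each $G_s$ replaced by
$$\hat G_s=\frac q\ell\sum_{i\in\text{batch}}{\bf 1}\{i\in T_s\}\,\zb_i\zb_i^T ,$$
where every step uses a new batch of $\ell$ seeds, counted with multiplicity. We denote its iterates by $\hat\vb_s$. They are in general far from $\vb_s$ in norm, but they are accurate along each fixed direction.

\begin{lemma}\label{lem:var}
Let $K\ge36$ and $0\le s\le b$. Suppose $T_1,\dots,T_s$ are fixed and $|\ip{\zb_i}{\vb_u}|\le3\eta_u$ for all $1\le u\le s$ and $i\in T_u$. Then, for $u\le s+1$ and $\|\xb\|\le2$, the variable $\ip{\xb}{\hat\vb_u}$ has mean $\ip{\xb}{\vb_u}$ and standard deviation at most $\eta_u/2$.
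\end{lemma}
\begin{proof}
The matrix $\hat G_u$ has mean $G_u$ and is independent of $\hat\vb_u$, so $\EE\hat\vb_u=\vb_u$ by induction. Let $\sigma_u$ be the largest standard deviation of $\ip{\xb}{\hat\vb_u}$ over $\|\xb\|\le2$. Then $\sigma_0=\sigma_1=0$. Assume the claim up to some $u\le s$. We have
$$\hat\vb_{u+1}-\vb_{u+1}=(2I-G_u)(\hat\vb_u-\vb_u)-(\hat\vb_{u-1}-\vb_{u-1})-(\hat G_u-G_u)\hat\vb_u .$$
Conditioning on $\hat\vb_u$, and using $\xb^TG_u\xb\le16$, we find
$$\EE\ip{\xb}{(\hat G_u-G_u)\hat\vb_u}^2\le\frac q\ell\sum_{i\in T_u}\ip{\xb}{\zb_i}^2\,\EE\ip{\zb_i}{\hat\vb_u}^2\le\frac{16K}{2500}\big(9\eta_u^2+\sigma_u^2\big)\le\frac{\eta_{u+1}^2}{16}.$$
The triangle inequality in $L^2$ now gives
$$\sigma_{u+1}\le2\sigma_u+\sigma_{u-1}+\tfrac14\eta_{u+1}\le\tfrac32\eta_u+\tfrac14\eta_{u+1}\le\tfrac12\eta_{u+1},$$
because $\sqrt K\ge6$.
\end{proof}

\subsection{Backward Step: Filtering Strongly Coupled Atoms}

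To meet the hypothesis of Lemma~\ref{lem:var}, we remove the atoms that have a large inner product with $\vb_s$. Let $p$ be the smallest odd integer with $p\ge8\ln((b+1)n^3)$. Once $T_1,\dots,T_{s-1}$ are defined, we make $p$ new runs up to $\hat\vb_s$, store their end points $\hat\vb_s^{(1)},\dots,\hat\vb_s^{(p)}$, and set
\begin{equation}\label{eq:filter}
T_s=\Big\{i\in T_{s-1}:\ \big|\operatorname*{median}_{1\le a\le p}\ip{\zb_i}{\hat\vb_s^{(a)}}\big|\le2\eta_s\Big\}.
\end{equation}
The algorithm never lists $T_s$, since it does not know $T$. It only has to decide whether a later seed belongs to $T_s$, and the stored vectors suffice for that.

\subsection{Sampled CS-MUSIC}

Table~\ref{tab:alg} combines the two steps. The same batches of seeds are used for every $j$, while the sets $T_s$ depend on $j$.

\begin{table}[!h]
\centering
\caption{}\label{tab:alg}
\begin{tabular}{l}
\toprule
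Algorithm: $\hat S$ = {\sf SampledMUSIC}$(A,\tilde B,\Lambda,h,\rho,\kappa,q,\text{seeds})$\\
\midrule
- Compute the projected atoms $\zb_i$ and the parameters \eqref{eq:par}.\\
- For each $j=1,\dots,n$:\\
\quad 1. For $s=1,\dots,b$, make $p$ new runs up to $\hat\vb_s$ and define $T_s$ by \eqref{eq:filter}.\\
\quad 2. Make $p$ new runs up to $\hat\vb_{b+1}$.\\
\quad 3. Let $\hat\zeta(j)$ be the median of $\ip{\zb_j}{\hat\vb_{b+1}+\hat\vb_b}$ over the runs of step 2.\\
- Return $\hat S=\{j:\hat\zeta(j)\le4\rho^2+4\varepsilon\}$.\\
\bottomrule
\end{tabular}
\end{table}

\section{Performance Analysis of Sampled CS-MUSIC}

\subsection{A Sufficient Number of Seeds under Noise}

\begin{theorem}\label{thm:upper}
For all $\rho>0$ and $\kappa\ge1$ with $b=\lfloor\kappa\rho\rfloor\ge1$ there are constants $C,h_0,\Delta_0>0$ with the following property. If $(A,X,T)$ is $(h,\rho,\kappa)$-regular, $h\ge h_0$ and $\Delta\le\Delta_0$, then the algorithm of Table~\ref{tab:alg} uses
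$$L\le C\,q\,h^{-1/b}\log n$$
seeds and returns $S$ with probability at least $1-1/n$. After the atoms are projected, it takes $O(mnL\log n)$ arithmetic operations.
\end{theorem}
\begin{proof}
There are $p\,b(b+1)/2$ batches of size $\ell$, which gives the bound on $L$. For each $j$ and each seed, membership in $T_s$ is decided from at most $bp$ inner products, which gives the operation count.

Take $h_0$ large enough that $K\ge36$, and fix $j$. Call stage $s\le b$ \emph{successful} if, for every $i\in T_{s-1}$, the median in \eqref{eq:filter} is within $\eta_s$ of $\ip{\zb_i}{\vb_s}$. In that case
\begin{equation}\label{eq:good}
|\ip{\zb_i}{\vb_s}|\le3\eta_s\quad(i\in T_s),\qquad|\ip{\zb_i}{\vb_s}|\ge\eta_s\quad(i\in T_{s-1}\setminus T_s).
\end{equation}
Condition on the seeds of the stages before $s$, and suppose that those stages were successful. Then $T_1,\dots,T_{s-1}$ and $\vb_s$ are fixed, and Lemma~\ref{lem:var} applies. By Chebyshev's inequality, each new run misses $\ip{\zb_i}{\vb_s}$ by more than $\eta_s$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-p/8}$.

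In the same way, if all $b$ stages were successful, each value in step 3 has mean $\zeta(j)$ and standard deviation at most $(\eta_{b+1}+\eta_b)/2\le\varepsilon$. Hence $|\hat\zeta(j)-\zeta(j)|\le2\varepsilon$ except with probability $e^{-p/8}$. Over all $j$ there are at most $(b+1)n^2$ medians, so all are accurate with probability at least $1-1/n$. We work on this event.

By \eqref{eq:growth}, $\sum_{i\in T_0}\ip{\zb_i}{\vb_s}^2\le4\cdot9^s$. Together with \eqref{eq:good} this gives
$$|T_0\setminus T_b|\le\sum_{s=1}^b\frac{4\cdot9^s}{\eta_1^2}\le h .$$
For $s\ge2$ and $i\in T_{s-1}\setminus T_s$, \eqref{eq:good} also gives $|\ip{\zb_i}{\vb_{s-1}}|\le3\eta_{s-1}\le3K^{-1/2}|\ip{\zb_i}{\vb_s}|$. Therefore
$$|E|\le3K^{-1/2}\sum_{s=2}^b4\cdot9^s\le2\cdot9^{b+1}K^{-1/2}.$$
Choose $h_0$ and $\Delta_0$ so that $|E|+C_1\Delta\le\varepsilon$. Since $4(b+1)^2/\kappa^2=4\rho^2+8\varepsilon$, Theorem~\ref{thm:crit} yields $\hat\zeta(j)\le4\rho^2+3\varepsilon$ for $j\in S$ and $\hat\zeta(j)\ge4\rho^2+5\varepsilon$ for $j\notin S$. Thus $\hat S=S$.
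\end{proof}

\begin{corollary}\label{cor:rip}
Fix $\alpha\in(0,1)$ and $\kappa\ge1$ with
$$b=\Big\lfloor\kappa\sqrt{(1-\alpha)/\alpha}\Big\rfloor\ge1 .$$
Let $X$ be generic with $r/k\to\alpha$. With probability tending to one over $X$, the following holds for every $A$ with $1+\delta^R_{k+1}\le\kappa^2(1-\delta^L_{k+1})$ and every $\tilde B$ with $\Delta\le\Delta_0(\alpha,\kappa)$. From
$$O\big(k^{1-1/b}\log n\big)$$
uniformly sampled indices of $S$, the algorithm recovers $S$ with probability at least $1-1/n$.
\end{corollary}
\begin{proof}
Choose $\mu<\alpha$ so close to $\alpha$ that $\rho=\sqrt{1/\mu-1}$ satisfies $\lfloor\kappa\rho\rfloor=b$. Apply \eqref{eq:rip}, Lemma~\ref{lem:generic} and Theorem~\ref{thm:upper} with $T=S$.
\end{proof}

\begin{remark}
Let $r=k/2$. No seed is needed when $\delta_{k+1}<1/2$ \cite{SSMP}, and the generalized MUSIC criterion uses $k/2$ of them. If $\delta_{k+1}$ is bounded by a constant below $3/5$, $4/5$ or $15/17$, Corollary~\ref{cor:rip} needs $O(\log n)$, $O(k^{1/2}\log n)$ or $O(k^{2/3}\log n)$ seeds, respectively.
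\end{remark}

\begin{remark}
The corollary holds, with the same proof, for any pool $T\supset S$ of size $q=O(k)$, if the RIP order $k+1$ is replaced by $q+1$. Most of the seeds may then be false.
\end{remark}

\begin{remark}
The tolerance $\Delta_0$ does not depend on $k$. In comparison, the condition of \cite[Theorem 5]{KLY} requires the subspace error to be below $\sigma_k([A_I~U])$, where $U$ is an orthonormal basis of $R(B)$. For $I\subset S$ with $|I|=k-r$, this singular value is at most $\kappa\,\sigma_{\min}(\Psi^{S\setminus I})$, where $\Psi$ is an orthonormal basis of $R(X^S)$. If $X$ is generic and independent of $I$, the bound is $O(1/k)$ in probability, because an $r\times r$ standard Gaussian matrix has least singular value of order $r^{-1/2}$ \cite{Edelman}.
\end{remark}

The seeds can also be guessed. This improves on the search over $\binom n{k-r}$ partial supports.

\begin{corollary}
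In the setting of Corollary~\ref{cor:rip}, suppose also that $B$ is noiseless and $\delta^L_{2k-r+1}<1$. Then $S$ can be found deterministically, with no side information, in $\exp\big(O(k^{1-1/b}\log^2n)\big)\,{\rm poly}(m,n)$ operations.
\end{corollary}
\begin{proof}
Run the algorithm on all $n^L$ sequences of indices. At least one of them gives $S$. Accept an output $\hat S$ if $|\hat S|=k$ and $R(B)\subset R(A_{\hat S})$. When any $2k-r+1$ atoms are independent, a rank-$r$ matrix $B$ has at most one representation with at most $k$ nonzero rows \cite{DaviesEldar}. Hence only $S$ is accepted.
\end{proof}

\subsection{A Necessary Number of Seeds}

\begin{definition}
An \emph{atomwise test with $L$ seeds} is a possibly randomized rule that decides whether $j\in S$. It sees $B$, the index $j$ and its atom, and $L$ independent uniform indices of $S$ together with their atoms. It knows all dimensions and regularity parameters, and its running time is unrestricted.
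\end{definition}

The generalized MUSIC criterion and the backward criterion of \cite{KLY}, applied to the list of seeds, are atomwise tests. So is the decision that Table~\ref{tab:alg} makes for each $j$.

\begin{theorem}\label{thm:lower}
Let $t\ge2$ be an integer, $\alpha\in(0,1)$, $\rho^2>(1-\alpha)/\alpha$ and
\begin{equation}\label{eq:low}
\kappa^2\rho^2>t^2+t\rho^2 .
\end{equation}
There are $\theta>0$ and a sequence of dimensions with $k\to\infty$, $r/k\to\alpha$ and $m<n=O(k)$ for which the following holds. Every atomwise test with $L=o(k^{1-1/t})$ seeds errs with probability at least $1/2-o(1)$ on some atom of some noiseless instance in which $(A,X,S)$ is $(\lfloor\theta k\rfloor,\rho,\kappa)$-regular.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

In the proof the support atoms form a chain of $t$ links, each of which carries a hidden rotation. The tested atom is correct exactly when the product of the rotations fixes a given vector rather than reversing it. A sample of density $\phi$ reveals a fraction of order $\phi$ of each rotation, and the resulting evidence about the sign is of order $k\phi^t$.

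\begin{corollary}\label{cor:exact}
Let $b=\lfloor\omega\rfloor\ge2$, $T=S$, and $h=\lfloor\theta k\rfloor$ with $\theta$ sufficiently small. If $\omega-b\ge\rho^2/2$, then on $(h,\rho,\kappa)$-regular instances $O(k^{1-1/b}\log n)$ seeds suffice for an atomwise test, and $o(k^{1-1/b})$ seeds do not. In particular, as a function of $\omega$, the exponent $1-1/\lfloor\omega\rfloor$ cannot be lowered at any non-integer $\omega>2$.
\end{corollary}
\begin{proof}
The choice $t=b$ satisfies \eqref{eq:low}, because $(b+\rho^2/2)^2>b^2+b\rho^2$. Apply Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with any $\alpha\in(1/(1+\rho^2),1)$. For the last claim take $\rho$ small and $\kappa=\omega/\rho$.
\end{proof}

For all other parameters Theorem~\ref{thm:lower} applies with $t=\lfloor\omega-\rho^2/2\rfloor$, if this is at least two. For fixed $\rho$, the optimal exponent is therefore $1-1/(\omega+O(1))$ as $\kappa\to\infty$.

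\section{DISCUSSION}

\subsection{Relation to Subspace Recovery and Sublinear Estimation}

After $R(B)$ is projected out, the support atoms are $k$ points in a subspace of dimension $k-r$, so the problem is one of robust subspace recovery. The algorithm of Hardt and Moitra \cite{HardtMoitra} looks for a list with $k-r+1$ inliers, which is the requirement of support filtering. The list-decoding algorithms of Bakshi and Kothari \cite{BakshiKothari} need no seeds, but they assume independent inliers whose number is a large power of the dimension. Here the atoms are deterministic and their number is proportional to the dimension.

The closest method is that of Kong and Valiant \cite{KV17,KV18}. They estimate spectral moments and the unexplained variance of a regression from fewer samples than dimensions, by combining polynomial approximation with unbiased estimates of matrix powers. We take this idea from them. Their variance bounds rest on moment assumptions that a fixed dictionary need not satisfy, and in our analysis the filter \eqref{eq:filter} and the identity \eqref{eq:energy} replace those assumptions.

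The exponent $1-1/b$ also arises in the estimation of bounded polynomials of degree $b$ \cite{AA,BGGS}. There the algorithm knows the influential variables and can query them, whereas we cannot choose which support atoms are revealed. The index $\kappa\rho$ has the form of the witness size of a span program \cite{Reichardt}. The chain in Theorem~\ref{thm:lower} was suggested by the chains of orthogonal transforms in \cite{AA} and by the hidden parity constructions of \cite{VerbinYu}.

\subsection{Limitation of the Analysis}

First, the seeds must be random, and the output of a greedy algorithm need not be. Some such assumption is necessary, because in Appendix A a list that omits one link carries no information about the sign, however long it is. Second, the algorithm needs bounds on the regularity parameters, and its constants are large. We make no claim about small problems and report no simulations.

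Third, Theorem~\ref{thm:lower} concerns atomwise tests on the class of Definition~\ref{def:reg}. Its signals are neither generic nor in general position, and their RIP ratio may exceed $\kappa^2$, so it does not prove optimality on the smaller class of Corollary~\ref{cor:rip}. It also does not cover algorithms that use the rest of the dictionary, such as the sequential subspace estimation of \cite{KLY}. The exact exponent for $0\le\omega-b<\rho^2/2$ is only partly determined.

\section{CONCLUSION}

Rank tests in joint sparse recovery need $k-r$ correct indices, but a MUSIC-type criterion does not. For bounded conditioning and a generic signal of rank proportional to $k$, a random sample of sublinear size identifies the whole support, at a noise level independent of $k$. The sample size is governed by the degree $\lfloor\kappa\rho\rfloor$ of a separating polynomial, and the resulting exponent is optimal for atomwise tests in the range of Corollary~\ref{cor:exact}.

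\section*{Appendix A}

We prove Theorem~\ref{thm:lower}. Fix a unit vector $\eb\in\RR^M$. For a unit vector $\yb$, let ${\mathbb P}_{\yb}$ be the law of $t$ independent Haar orthogonal matrices conditioned on $U_t\cdots U_1\eb=\yb$. Explicitly, $U_1,\dots,U_{t-1}$ are independent Haar matrices, and $U_t$ is uniform among the orthogonal matrices that satisfy this equation. The following lemma is proved in Appendix B.

\begin{lemma}\label{lem:mix}
Fix $t\ge2$, and let $M\to\infty$ and $1\le L=o(M^{1-1/t})$. Let $W_1,\dots,W_t$ be independent uniform $M\times L$ matrices with orthonormal columns, independent of the $U_s$. Then the laws of ${\mathcal O}=(W_s,U_sW_s)_{s\le t}$ under ${\mathbb P}_{\eb}$ and ${\mathbb P}_{-\eb}$ are at total variation distance $o(1)$.
\end{lemma}

\emph{Construction.} Choose $\mu<\alpha$ with $1/\mu-1\le\rho^2$. By \eqref{eq:low} we can choose $\lambda,\gamma>0$ such that
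\begin{equation}\label{eq:choice}
t\lambda^2<\rho^2,\qquad\frac{2\lambda}{\sqrt t}\ge\frac\Lambda\kappa,\qquad\text{where }\Lambda^2=4+4\lambda^2+\gamma^2 .
\end{equation}
Indeed, the second inequality is strict at $\lambda=\rho/\sqrt t$ and $\gamma=0$.

Let $N\to\infty$ and $M=\lfloor(1-\alpha)N\rfloor$. By Lemma~\ref{lem:generic}(ii), for some $\theta_0>0$ there is an orthogonal $N\times N$ matrix with row blocks $H\in\RR^{(N-M)\times N}$ and $F\in\RR^{M\times N}$ that has the following property. All principal submatrices of $\Pi=H^TH$ of order at most $\theta_0N+1$ have eigenvalues at least $\mu$. Note that $\Pi$ is the projector onto $\ker F$. Put
$$k=tN+1,\qquad r=t(N-M)+1,\qquad m=r+(t+1)M .$$
We split a vector of $\RR^m$ into a \emph{head} and a \emph{tail}. The head lies in $\RR^r$ and consists of $t$ groups of $N-M$ coordinates and one last coordinate. The tail consists of blocks $0,\dots,t$ in $\RR^M$.

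Draw a uniform sign $\tau$, then $(U_s)$ from ${\mathbb P}_{\tau\eb}$, and independently $t$ Haar matrices $Q_s\in O(M)$. Let $g_0=g_t=\sqrt2$ and $g_s=1$ otherwise. For $\xb\in\RR^M$, let $D_s\xb$ be the tail with $g_{s-1}\xb$ in block $s-1$, with $-g_sU_s\xb$ in block $s$, and with zeros elsewhere. \emph{Link} $s$ consists of the $N$ columns of the linear map that sends $\cb\in\RR^N$ to the vector with $H\cb$ in head group $s$, zeros in the rest of the head, and tail $D_sQ_sF\cb$.

There are two further atoms $\ab_+$ and $\ab_-$. Both have $\gamma$ in the last head coordinate and zeros in the rest of the head, and the tail of $\ab_\pm$ is
$$\sqrt2\lambda\,(\eb,{\bf 0},\dots,{\bf 0},\mp\eb).$$
The support $S$ consists of the $t$ links and $\ab_\tau$. The atom $\ab_{-\tau}$ is false. We add false atoms of norm $\Lambda$ orthogonal to $R(A_S)$ until $n=2m$.

The map $(\xb_s)\mapsto\sum_sD_s\xb_s$ is injective, as one sees block by block, so $A_S$ has full column rank. Put $\yb_1=\eb$ and $\yb_{s+1}=U_s\yb_s$, so that $\yb_{t+1}=\tau\eb$. The tail of $\ab_\tau$ equals $\lambda\sum_sD_s\yb_s$. It follows that $R(A_S)$ contains every vector with zero tail. We take $B=[I_r~0]^T$ and let $X$ be the unique matrix supported in $S$ with $AX=B$. Then $R(X)$ consists of the vectors $\xb$ supported in $S$ for which $A\xb$ has zero tail.

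\emph{Regularity.} We have
$$\Big\|\sum_{s=1}^tD_s\xb_s\Big\|^2=2\|\xb_1\|^2+\sum_{s=1}^{t-1}\|\xb_{s+1}-U_s\xb_s\|^2+2\|\xb_t\|^2\le4\sum_{s=1}^t\|\xb_s\|^2 .$$
So the matrix of all links has norm at most $2$, and $\|A_S\|^2\le4+\|\ab_\tau\|^2=\Lambda^2$. This gives (a).

Let $\wb$ have zero head and $\yb_{s+1}/(g_s\sqrt t)$ in block $s$, for $0\le s\le t$. It is a unit vector orthogonal to $R(A_S)$, and $\ip{\wb}{\ab_{-\tau}}=2\lambda/\sqrt t$. With \eqref{eq:choice} this gives (b).

Let $h=\lfloor\theta k\rfloor\le\theta_0N$. For an atom in a link, (c) follows from the proof of Lemma~\ref{lem:generic}(i) applied to $\ker F$ inside that link. For $\ab_\tau$, let $J_s$ be the part of $J$ in link $s$, and put
$$\cb_s=F^TQ_s^T\yb_s,\qquad\cb_s'=\cb_s-\Pi_{J_s}\big(\Pi_{J_s}^{J_s}\big)^{-1}\cb_s^{J_s}.$$
Then $\cb_s'$ vanishes on $J_s$ and $Q_sF\cb_s'=\yb_s$. Since $\cb_s$ is a unit vector orthogonal to $\ker F$,
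$$\|\cb_s'\|^2\le1+\frac{\|\cb_s^{J_s}\|^2}\mu\le1+\frac{\sqrt h\,\|\cb_s\|_4^2}\mu .$$
The vector $Q_s^T\yb_s$ is uniform on the sphere, so $\EE\|\cb_s\|_4^4\le3N/M^2$. The norm $\|\cb_s\|_4$ is a $1$-Lipschitz function of that vector, and hence has variance $O(1/M)$. Therefore $\|\cb_s\|_4^4\le4N/M^2$ for all $s$, with probability $1-o(1)$.

On this event consider the vector with entry $1$ on $\ab_\tau$ and $-\lambda\cb_s'$ on link $s$. It lies in $R(X)$ and vanishes on $J$. Its part on the links has squared norm at most
$$t\lambda^2\Big(1+\frac{2\sqrt{hN}}{\mu M}\Big),$$
which is at most $\rho^2$ for small $\theta$, by \eqref{eq:choice}. This proves (c), and it also shows that every row of $X^S$ is nonzero. So the instance is regular with probability $1-o(1)$.

\emph{Indistinguishability.} Apply the test to $\ab_+$, which is correct exactly when $\tau=+1$. Both $\ab_+$ and $B$ are deterministic. The atom $\ab_\tau$ is among the seeds with probability at most $L/k=o(1)$. Otherwise the seed indices lie in the links and are independent of $\tau$, $(U_s)$ and $(Q_s)$, and we condition on them.

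We may assume $L\ge1$. For each $s$ choose an $M\times L$ matrix $E_s$ with orthonormal columns whose range contains the columns of $F$ sampled in link $s$, and put $W_s=Q_sE_s$. The sampled atoms are functions of $(W_s,U_sW_s)_{s\le t}$. By Lemma~\ref{lem:mix}, the test errs with average probability at least $1/2-o(1)$. The irregular instances have probability $o(1)$, so the same bound holds for some regular instance. This completes the proof.

\section*{Appendix B}

We prove Lemma~\ref{lem:mix} by comparing each ${\mathbb P}_{\yb}$ with the law ${\mathbb Q}$ under which the $U_s$ are independent Haar matrices. Give the sphere its uniform probability measure, and let $\varphi$ be a continuous probability density on it. The mixture $\int{\mathbb P}_{\yb}\,\varphi(\yb)\,d\yb$ has density $\varphi(U_t\cdots U_1\eb)$ with respect to ${\mathbb Q}$. The corresponding likelihood ratio of the observation is
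$${\mathcal L}=\EE_{\mathbb Q}\big[\varphi(U_t\cdots U_1\eb)\,\big|\,{\mathcal O}\big].$$

Under ${\mathbb Q}$ we can write $U_s=O_s'V_sO_s^T$, with all factors independent. Here $O_s$ and $O_s'$ are Haar on $O(M)$, and $V_s$ is Haar on the subgroup $O(M-L)$ that fixes the first $L$ coordinate vectors. Take $W_s$ to be the first $L$ columns of $O_s$. Then $U_sW_s$ consists of the first $L$ columns of $O_s'$, so ${\mathcal O}$ is a function of $(O_s,O_s')_{s\le t}$.

We use standard facts on spherical harmonics \cite{SteinWeiss}. The space ${\mathcal H}_u$ of harmonics of degree $u$ carries an irreducible representation $\pi_u$ of $O(M)$, these representations are pairwise inequivalent, and
$$d_u=\dim{\mathcal H}_u\ge\binom{M+u-2}u .$$
The reproducing kernel $k_{\yb}\in{\mathcal H}_u$ at any point $\yb$ has $\|k_{\yb}\|^2=d_u$. The component of $\varphi$ in ${\mathcal H}_u$ is $\varphi_u=\int k_{\yb}\,\varphi(\yb)\,d\yb$, so $\|\varphi_u\|^2\le d_u$. Also $\varphi_u(U\eb)=\ip{\varphi_u}{\pi_u(U)k_{\eb}}$.

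The operator $P_u=\EE\,\pi_u(V_s)$ is the projector onto the $O(M-L)$-invariant harmonics. The invariant polynomials are freely generated by $x_1,\dots,x_L$ and $\|\xb\|^2$, and the homogeneous polynomials of degree $u$ are the direct sum of ${\mathcal H}_u$ and the multiples of $\|\xb\|^2$. Hence $P_u$ has rank
$$m_u=\binom{L+u-1}u .$$

Averaging $\varphi_u(U_t\cdots U_1\eb)$ over the $V_s$ gives
$${\mathcal L}_u=\big\langle\varphi_u,\ \pi_u(O_t')P_u\pi_u(O_t^T)\cdots\pi_u(O_1')P_u\pi_u(O_1^T)\,k_{\eb}\big\rangle .$$
For a Haar matrix $O$ and fixed $f,g\in{\mathcal H}_u$, Schur orthogonality gives
$$\EE\ip{f}{\pi_u(O)g}^2=\frac{\|f\|^2\|g\|^2}{d_u},\qquad\EE\|P_u\pi_u(O)g\|^2=\frac{m_u}{d_u}\|g\|^2 .$$
Using the first identity for $O_t'$ and the second for $O_t,\dots,O_1$, we get $\EE{\mathcal L}_u^2=\|\varphi_u\|^2(m_u/d_u)^t$. Averaging over $O_t'$ also shows that different ${\mathcal L}_u$ are orthogonal. Since ${\mathcal L}_0=1$ and conditional expectation is a contraction in $L^2$,
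$$\EE_{\mathbb Q}({\mathcal L}-1)^2\le\sum_{u\ge1}\beta_u,\qquad\beta_u=\binom{L+u-1}u^t\Big/\binom{M+u-2}u^{t-1}.$$

By hypothesis $\beta_1=L^t/(M-1)^{t-1}\to0$. We claim that, for large $M$ and all $u\ge1$,
$$\frac{\beta_{u+1}}{\beta_u}=\frac{L+u}{u+1}\Big(\frac{L+u}{M-1+u}\Big)^{t-1}\le\frac u{u+2}.$$
For $u\le L$ the ratio is at most $2^{t-1}\beta_1\le1/3$. For $u\ge L$ the claim follows from $t\ge2$ and
$$\frac{L+u}u\cdot\frac{u+2}{u+1}\le1+\frac{3L}u\le1+\frac{M-1-L}{L+u}=\frac{M-1+u}{L+u},$$
which holds once $M-1\ge7L$. Consequently $\beta_u\le2\beta_1/(u(u+1))$ and $\sum_{u\ge1}\beta_u\le2\beta_1$.

The law of ${\mathcal O}$ under the mixture is therefore within total variation distance $\sqrt{\beta_1/2}$ of its law under ${\mathbb Q}$. Now let $\varphi$ converge weakly to the point mass at $\yb$. The law ${\mathbb P}_{\yb}$ is weakly continuous in $\yb$, and total variation distance is weakly lower semicontinuous, so the same bound holds for ${\mathbb P}_{\yb}$. Taking $\yb=\pm\eb$ and using the triangle inequality completes the proof.

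\end{document}
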